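# The Price of Combining Weak Determinisms in Probabilistic Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic circuit (PC) that is weakly deterministic for a set of variables can be conditioned on that set by changing its weights. Causal queries may ask for several such sets at once, and existing constructions can lose dependencies when the sets are not nested. We determine what an arbitrary family of sets costs. From a graph $H$ on $n$ variables with $q$ values each and a family $\mathcal S$, we build an explicit graph whose treewidth $t$ gives the answer. One architecture with at most $3nq^{t+1}$ edges carries all the requested weak determinisms and represents every positive Markov network on $H$. For almost every such network, any deterministic circuit carrying them needs $q^{t+1}$ edges. We then classify the Boolean distributions with small circuits that are weakly deterministic for every set. They are exactly the products of small mixtures of cosets of linear codes of logarithmic branchwidth. The classification yields the asymptotically exact error of such circuits on a symmetric Markov chain.

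## 1 Introduction

Exact causal inference with PCs evaluates an estimand by composing marginals, products and conditionals (Wang & Kwiatkowska, 2023; Wang et al., 2024). Each conditional requires a marginal determinism over its conditioning scope. A query, or a workload of queries, therefore gives the designer a family of scopes that one circuit must support.

Our starting point is the work of Anonymous (2027), who show that *weak* determinism suffices: the marginals of a sum node's children may be equal as well as disjoint. Their T-ID algorithm lists the scopes a query needs, but fitting a circuit to that list remains partly manual. They exhibit a non-nested family for which the established labelling procedure fails, and leave its consequences for circuit construction open. Wang & Kwiatkowska (2023) had also left open the choice of an optimal vtree for a given family.

The relaxation has a simple consequence. A probability table, written as a mixture of point masses, is weakly deterministic for all scopes together. Weak determinisms thus never conflict, and the only issue is size. We ask how large a circuit must be to carry a given family.

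First, we identify the interaction between scopes that matters, which we call *crossing*, and record it in an explicit graph. Second, we construct a circuit for any family, with size governed by the treewidth of that graph. Third, we prove that the construction is optimal within a factor $3n$ among deterministic circuits, for every graph, every family and almost every parameter value. In this setting, crossing is exactly what ordinary determinism cannot accommodate. Fourth, we drop the restriction to generic parameters and classify the Boolean circuits that carry every scope.

## 2 Preliminaries

**Notation.** $V$ is a set of $n$ variables with values in $\mathbb Z_q$, $q\ge2$. A *scope* is a subset $Q\subseteq V$. We write $\mathrm{Val}(Q)$ for its assignments and $P_Q$ for the marginal of $P$ on it. Given a graph $H$ on $V$, $N(A)$ is the set of vertices outside $A$ with a neighbour in $A$. Adjacency and connectivity refer to $H$ unless stated otherwise. Logarithms are binary.

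**Definition 1 (Circuits).** A *circuit* is a rooted directed acyclic graph in which each node $\alpha$ computes a distribution on a scope $\phi(\alpha)$. A leaf is an indicator $\mathbf 1[x_v=a]$. A product node multiplies children with disjoint scopes. A sum node mixes children of equal scope, with positive weights summing to one. The *size* is the number of edges. The circuit is *structured* if the scopes of its sum nodes all occur in one *vtree*, a rooted binary tree with leaf set $V$.

A categorical leaf counts as a sum of indicators. A *parse tree* for $x$ starts at the root, keeps all children of each product node, and keeps one child that is positive at $x$ of each sum node.

**Definition 2 (Weak determinism; Anonymous, 2027).** A circuit is *weakly $Q$-deterministic* if any two children of a sum node have $Q$-marginals that are equal or have disjoint supports. It is *$Q$-deterministic* if the second alternative holds at every sum node whose scope meets $Q$, and *deterministic* if it is $V$-deterministic. For a family $\mathcal S$, the circuit is *(weakly) $\mathcal S$-deterministic* if it is so for each $Q\in\mathcal S$.

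A *Markov network* on $H$ is a normalized product of positive tables, one for each member of a fixed collection of cliques that includes all vertices and edges.

### 2.1 Related Work

**Constrained compilation.** Upper bounds for one scope, or for nested scopes, come from constrained elimination orders and vtrees (Jensen et al., 1994; Park & Darwiche, 2004; Oztok et al., 2016). For incomparable scopes, Wang & Kwiatkowska (2023, Prop. 1) show that a nontrivial sum node that is $Q$- and $Q'$-deterministic, but not $(Q\cap Q')$-deterministic, cannot have full support. Our construction is an AND/OR search graph (Dechter & Mateescu, 2007) with a new branching rule that accommodates any family.

**Lower bounds from width.** Amarilli et al. (2020) prove $2^{\Omega(\mathrm{tw})}$ lower bounds on decomposable circuits for monotone CNFs of bounded arity and degree. Komarath et al. (2022) and Fan et al. (2024) obtain tight exponents for monotone circuits computing formal polynomials by reading tree decompositions off parse trees. We borrow that strategy, along with the genericity argument familiar from faithfulness (Meek, 1995). Our bound concerns a single numerical distribution and accounts for the required determinisms. We know of no earlier tight bound for general families of scopes.

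**Codes and secret sharing.** A two-child sum node that is weakly deterministic for every scope is a perfect secret-sharing scheme: the chosen child is the secret and the variables are the shares. Lemma 18 is a variant of the classification of binary ideal schemes (Brickell & Davenport, 1991; Beimel & Chor, 1994). Section 6 also uses tree realizations of codes (Forney, 2003) and rectangle counting (Bova et al., 2016).

## 3 Crossing Scopes

To stay weakly $Q$-deterministic, a circuit that fixes a variable outside $Q$ should already have fixed the variables of $Q$ surrounding it. Two scopes can make opposite demands on this order.

**Definition 3 (Tubes and crossing).** A *tube* is a connected component of $H-Q$ for some $Q\in\mathcal S$. Tubes $C$ and $C'$ *cross* if $C$ meets $N(C')$ and $C'$ meets $N(C)$. A *class* $\Gamma$ is a connected component of the crossing relation, possibly a single tube. Its *region* and *border* are
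$$R_\Gamma=\bigcup_{C\in\Gamma}C,\qquad B_\Gamma=\bigcup_{C\in\Gamma}N(C).$$

The word "tube" is from Carr & Devadoss (2006). Every region is connected, and $N(R_\Gamma)\subseteq B_\Gamma\subseteq R_\Gamma\cup N(R_\Gamma)$.

**Definition 4 (Completed graph).** $H_{\mathcal S}$ is obtained from $H$ by making every border a clique. We write $t$ for its treewidth.

The graph $H_{\mathcal S}$ is computable in time polynomial in $n$ and $|\mathcal S|$. Adding $V$ to $\mathcal S$ does not change it. Distinct classes interact only by nesting.

**Lemma 5 (Nesting).** *If a tube $C\notin\Gamma$ meets $B_\Gamma$, then $C$ strictly contains every tube of $\Gamma$.*

*Proof.* Suppose $C$ meets $N(C_1)$ with $C_1\in\Gamma$. The two tubes do not cross, so $C_1$ avoids $N(C)$. Since $C_1$ is connected and contains a neighbour of a vertex of $C$, we get $C_1\subseteq C$. The inclusion is strict because $C$ meets $N(C_1)$. If $C_2$ crosses $C_1$, then $C\supseteq C_1$ meets $N(C_2)$. The argument therefore propagates through $\Gamma$. □

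## 4 A Construction for Arbitrary Families

The construction meets opposite demands by fixing the remaining variables of a border simultaneously.

Fix an inclusion-minimal chordal graph $G\supseteq H_{\mathcal S}$ whose cliques have at most $t+1$ vertices. Call a class *active* in $A\subseteq V$ if both its region and its border meet $A$. Starting with the components of $H$, process each connected set $A$ as follows.

1. Choose $v\in A$ adjacent in $G$ to all of $N(A)$.
2. If $v$ lies in the region of no active class, set $J=\{v\}$. Otherwise, among the active classes whose region contains $v$, choose a class $\Gamma$ with a largest tube, and set $J=B_\Gamma\cap A$.
3. Recurse on the components $A'$ of $H[A\setminus J]$.

For each $z\in\mathrm{Val}(N(A))$, create the sum node
$$\alpha_{A,z}=\sum_{y\in\mathrm{Val}(J)}w_{A,z,y}\prod_{u\in J}\mathbf 1[x_u=y_u]\prod_{A'}\alpha_{A',\,(z,y)|_{N(A')}}.\tag{1}$$
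The root multiplies the nodes of the components of $H$.

**Theorem 6 (Upper bound).** *For every $H$ and $\mathcal S$, circuit (1) is structured and has size at most $3nq^{t+1}$. For every choice of weights it is deterministic and weakly $\mathcal S$-deterministic. It computes any given Markov network on $H$ for suitable weights.*

The proof is in Appendix A. The required equalities between marginals come from shared nodes, so the weights can be learned without further constraints.

## 5 Optimality of the Construction

A competing circuit may be unstructured and may branch on arbitrary events. Two conditions on the distribution prevent it from gaining anything in the exponent.

**Definition 7 (Generic distributions).** A positive distribution $P$ is *generic for $H$* if the following hold.

- **(G1)** Let $uv$ be an edge, let $u\in L\subseteq V\setminus\{v\}$, and let $a,a'\in\mathrm{Val}(L)$ and $z,z'\in\mathrm{Val}(V\setminus L)$. If $a_u\ne a'_u$ and $z_v\ne z'_v$, then $P(a,z)P(a',z')\ne P(a,z')P(a',z)$.
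- **(G2)** Let $Q\subseteq V$, and let $E$ be a nonempty event such that $P(E\mid x_Q)$ is the same for all $x\in E$. For each component $C$ of $H-Q$, if some variable of $C$ is constant on $E$, then every variable of $N(C)$ is constant on $E$.

These conditions hold almost everywhere, even with hidden variables.

**Proposition 8.** *Let $H^+$ be a graph on $V^+\supseteq V$. Let $H$ join $u,v\in V$ whenever $H^+$ has a path from $u$ to $v$ with no interior vertex in $V$. For all tables outside the zero set of a nonzero polynomial, the marginal on $V$ of a Markov network on $H^+$ is generic for $H$.*

In particular, almost every Markov network on $H$ is generic for $H$.

**Theorem 9 (Lower bound).** *Let $P$ be generic for $H$, and let $V\in\mathcal S$. Every weakly $\mathcal S$-deterministic circuit computing $P$ has size at least $q^{t+1}$.*

*Proof idea.* Every path from the root defines an event to which (G2) applies. Fixing one variable of a tube thus fixes its neighbours. This fixes a variable in each crossing tube, and so on through the class. Each parse tree consequently yields a tree decomposition of $H_{\mathcal S}$, and (G1) forces the circuit to distinguish all values of each bag. Appendix B gives the details.

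The hypothesis $V\in\mathcal S$ costs nothing for deterministic circuits. If instead some $D\in\mathcal S$ contains all the other scopes, marginalize the circuit to $D$. This preserves the weak determinisms and adds no edges, so the theorem applies with the marginal graph of Proposition 8.

**Corollary 10 (Weak versus ordinary determinism).** *Let $V\in\mathcal S$. If no two tubes cross, Theorem 6 holds with an $\mathcal S$-deterministic circuit. If two tubes cross, no distribution generic for $H$ has an $\mathcal S$-deterministic circuit of any size.*

## 6 Query-Agnostic Circuits

Call a circuit *query-agnostic* if it is weakly deterministic for every scope. Such a circuit could be trained before any query or causal diagram is known. Special parameter values can escape Theorem 9, so we now allow all distributions, including those with zeros. In this section $q=2$.

For a linear code $L\subseteq\mathbb F_2^A$ and $B\subseteq A$, let $L[B]$ be the subcode supported in $B$, and put
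$$\lambda(B)=\dim L-\dim L[B]-\dim L[A\setminus B].$$
The *branchwidth* of $L$ is the minimum, over vtrees on $A$, of the largest value of $\lambda$ at a vtree node.

**Definition 11 (Coset products).** A *$(k,b)$-coset product* is a product of distributions on disjoint sets of variables. Each factor mixes the uniform distributions on at most $k$ cosets of one linear code of branchwidth at most $b$.

**Theorem 12 (Classification).** *A query-agnostic circuit of size $s\ge1$ computes an $(s,\log(2s+1))$-coset product. Conversely, every $(k,b)$-coset product has a structured query-agnostic circuit of size $O(nk4^b)$.*

Polynomial size is therefore equivalent to polynomially many cosets per factor and logarithmic branchwidth. The theorem also controls approximation. Let $P_n$ be the Markov chain on $n$ bits that starts uniformly and flips with probability $\delta\in(0,\frac12)$ at each step. Put $\kappa=1-h(\delta)$, where $h$ is the binary entropy.

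**Corollary 13 (Approximation).** *For $s\ge6n$, let $\Delta(s)$ be the infimum of $\mathrm{KL}(P_n\|R)$ over distributions $R$ with query-agnostic circuits of size at most $s$. Then*
$$\kappa\Big(\frac{n}{1+\log s}-1\Big)\le\Delta(s)\le\frac{\kappa n}{\lfloor\log(s/(3n))\rfloor}.$$

Hence $\Delta(s)\sim\kappa n/\log s$ when $\log n\ll\log s\ll n$. In this range, cutting the chain into independent tables is asymptotically optimal. Both results are proved in Appendix C.

## 7 Examples

**Nested scopes.** If $Q\subseteq Q'$, the neighbours of a tube of $Q$ lie in $Q'$, so no tube of $Q'$ crosses it. Backdoor and frontdoor adjustment request nested families. For such families, weak determinism saves at most a factor $3n$ over ordinary determinism in deterministic circuits for generic networks.

**The family left open.** Anonymous (2027, App. E) consider $\{X\}$, $\{X,M\}$ and $\{X,Z\}$ over the variables $X,M,Z,Y$. With $H$ complete, the tubes $\{Z,Y\}$ and $\{M,Y\}$ cross. Circuit (1) branches on $X$, then jointly on $(M,Z)$, then on $Y$. It respects their vtree and represents every positive distribution.

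**Cheap crossings.** Let $H$ be the path $1,\dots,n$. Let $Q$ omit the positions congruent to $1$ modulo $4$, and let $Q'$ omit those congruent to $2$. The tubes cross in isolated pairs, so $t\le3$. The family $\{Q,Q',V\}$ has linear-size weakly deterministic circuits, although a generic chain admits no circuit with the corresponding ordinary determinisms.

**Expensive crossings.** On the same path, let $Q$ and $Q'$ be the odd and even positions. Each of $\{Q,V\}$ and $\{Q',V\}$ has $t\le2$. In their union, consecutive tubes cross and $H_{\mathcal S}$ is complete. Two circuits of linear size thus serve three scopes that, for a generic chain, cost $q^n$ in one circuit. This family arises when three outcomes have parent sets $Q$, $Q'$ and $V$, and each is conditioned on its parents.

## 8 Limitations and Conclusion

Theorem 9 concerns exact representation over finite domains, and it needs a scope containing all the others. For a Bayesian network, Theorem 6 applies to the moral graph, but the independences created by colliders can violate (G2). The classification uses Boolean variables. We do not settle larger alphabets for it, nor continuous leaves. Finally, our lower bounds concern circuits that carry the determinisms, and a particular estimand may be easy to evaluate by other means.

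For Markov networks, designing a deterministic circuit for a list of conditioning scopes reduces to finding a tree decomposition of $H_{\mathcal S}$. The result is almost always optimal within a factor $3n$. Over bits, dispensing with the list confines small circuits to coset products.

**AI usage statement.** This manuscript, including its proofs, was produced by an AI system.

## A Correctness of the Construction

**Lemma 14.** *The neighbours of $R_\Gamma$ in $G$ are exactly $N(R_\Gamma)$.*

*Proof.* Write $R=R_\Gamma$. Suppose a border $B_{\Gamma'}$ meets $R$. Then either $\Gamma'=\Gamma$, or Lemma 5 gives $R_{\Gamma'}\subseteq R$. In both cases $B_{\Gamma'}\subseteq R\cup N(R)$. So every edge of $H_{\mathcal S}$ with an end in $R$ lies inside $R\cup N(R)$.

The chordal graphs $G[R\cup N(R)]$ and $G[V\setminus R]$ overlap in the clique $N(R)\subseteq B_\Gamma$. Their union is therefore chordal. It contains $H_{\mathcal S}$, so by minimality it equals $G$. □

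**Lemma 15 (Invariants).** *The recursion is well defined, and every call satisfies:*

1. *each class active in $A$ has its region inside $A$;*
2. *$J\cup N(A)$ is a clique of $G$;*
3. *each class $\Gamma'$ whose region meets $J$ has $B_{\Gamma'}\cap A\subseteq J$.*

*Proof.* Assume on entry that (1) holds and that $N(A)$ is a clique of $G$. Both are true for a component of $H$.

In a clique tree of $G$, the subtrees of the vertices of $N(A)$ intersect pairwise. The subtrees of the vertices of $A$ have a connected union, which meets each of them. By the Helly property, some clique contains $N(A)$ and a vertex of $A$. Hence $v$ exists.

If $v$ lies in no active region, (2) and (3) are immediate. Otherwise $v\in R_\Gamma\subseteq A$, and Lemma 14 gives $N(A)\subseteq N(R_\Gamma)\subseteq B_\Gamma$. This proves (2). Statement (3) is clear for $\Gamma$ itself. If the region of another class $\Gamma'$ meets $J\subseteq B_\Gamma$, then by Lemma 5 one of its tubes contains $v$ and is larger than every tube of $\Gamma$. By the choice of $\Gamma$, the class $\Gamma'$ is inactive, so $B_{\Gamma'}\cap A=\emptyset$.

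Now let $A'$ be a component of $H[A\setminus J]$. Its neighbourhood lies in the clique $J\cup N(A)$. A class active in $A'$ is active in $A$, so its region lies in $A$. By (3) the region avoids $J$. Being connected, it lies in $A'$. □

**Proof of Theorem 6.** *Size and structure.* The sets $A$ form a laminar family, which extends to a vtree. The sets $J$ partition $V$, so there are at most $n$ calls. By Lemma 15(2), a call creates at most $q^{t+1}$ product nodes. Each has one incoming edge, $|J|$ edges to leaves, and one edge per recursive call. Summing, with the root's edges included, gives at most $3nq^{t+1}$.

*Determinisms.* Take two children of (1), indexed by $y\ne y'$. Their supports are disjoint, so the circuit is deterministic. Let $Q\in\mathcal S$. If $y$ and $y'$ differ on $J\cap Q$, their $Q$-marginals are disjoint.

Otherwise consider a component $A'$. If $y$ and $y'$ agree on $J\cap N(A')$, both children use the same node for $A'$. If they differ at $u\in N(A')$, then $u$ lies in a component $C$ of $H-Q$. By Lemma 15(3), $A'$ avoids $N(C)$. Since $A'$ is connected and adjacent to $u$, it lies in $C$ and misses $Q$. The two children thus share all factors that meet $Q$, and their $Q$-marginals are equal.

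*Expressivity.* Given a network $P$, set $w_{A,z,y}=P(x_J=y\mid x_{N(A)}=z)$. The global Markov property and induction give $\alpha_{A,z}=P(x_A\mid x_{N(A)}=z)$. □

## B Lower Bound Proofs

**Proof of Proposition 8.** Let $F$ be the unnormalized marginal on $V$. Its values are polynomials in the table entries. There are finitely many possible violations of (G1) and (G2), and each requires a polynomial to vanish. It suffices to show that each of these polynomials is nonzero, and for this we may use tables containing zeros. Tables not mentioned below equal one.

For (G1), take a path from $u$ to $v$ in $H^+$ with no interior vertex in $V$. Put permutation matrices on its edges whose composition sends $a_u$ to $z_v$ and $a'_u$ to $z'_v$. Then $F(a,z)F(a',z')>0=F(a,z')F(a',z)$.

For (G2), suppose $u\in C$ is constant on $E$, while $x,x'\in E$ differ at $v\in N(C)$. The polynomial in question is
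$$F(E,x_Q)F(x'_Q)-F(E,x'_Q)F(x_Q).$$
Take a simple path from $v$ to $u$ in $H^+$ that meets $Q$ only at $v$, and extend $x$ arbitrarily to $V^+$. Give each path edge $ij$ the table $\mathbf 1[y_i-x_i=y_j-x_j]$. Give each vertex $i\notin Q$ off the path the table $\mathbf 1[y_i=x_i]$.

Every assignment to $Q$ now has exactly one extension of nonzero weight. The extension of $x_Q$ is $x$, which lies in $E$. The extension of $x'_Q$ has $y_u=x_u+x'_v-x_v\ne x_u$, so it lies outside $E$. The polynomial evaluates to one. □

Now fix a circuit as in Theorem 9. For a path from the root to a node $\alpha$, its *context* is the product of the siblings met at product nodes along the path. Its *path distribution* $\mu$ is $\alpha$ times the context, and its *path event* is the support of $\mu$.

**Lemma 16 (Path events).** *Every path event $E$ satisfies $\mu=P(\cdot\mid E)$. For each $Q\in\mathcal S$, the probability $P(E\mid x_Q)$ is the same for all $x\in E$.*

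*Proof.* We claim that $P_Q=c_Q\mu_Q$ on the support of $\mu_Q$, for a constant $c_Q>0$. This holds at the root, and a product step leaves $\mu$ unchanged. At a sum step from $\alpha$ to $\beta$, let $W$ be the total weight of the children with the same $Q$-marginal as $\beta$. Weak determinism gives $\alpha_Q=W\beta_Q$ on the support of $\beta_Q$. Multiplying by the marginal of the context proves the claim.

Taking $Q=V$ gives $\mu=P(\cdot\mid E)$ and $c_V=P(E)$. For $x\in E$ it follows that $P(E\mid x_Q)=c_V\mu_Q(x_Q)/P_Q(x_Q)=c_V/c_Q$. □

Call a variable of $\phi(\alpha)$ *free* in $\alpha$ if it is not constant under $\alpha$. Let $U(\alpha)$ be the set of free variables.

**Lemma 17 (Memory).** *All assignments with a parse tree through $\alpha$ agree on $N(U(\alpha))$. No edge of $H$ joins free variables of distinct children of a product node.*

*Proof.* Let $v\in N(U(\alpha))$ have the neighbour $u\in U(\alpha)$. If $v\in\phi(\alpha)$, then $v$ is constant under $\alpha$. Otherwise choose $a,a'$ in the support of $\alpha$ that differ at $u$. Let $z,z'$ lie in the supports of any two contexts of $\alpha$, possibly the same one. Lemma 16 gives
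$$\frac{P(a,z)}{P(a',z)}=\frac{\alpha(a)}{\alpha(a')}=\frac{P(a,z')}{P(a',z')},$$
so $z_v=z'_v$ by (G1). The second statement follows because a sibling of $\alpha$ is a factor of one of its contexts. □

**Proof of Theorem 9.** To each sum edge $e=(\alpha,\beta)$ assign the bag
$$B(e)=N(U(\alpha))\cup\big(U(\alpha)\setminus U(\beta)\big).$$
Fix a parse tree and arrange its sum edges by ancestry, below an empty root bag. We show that this is a tree decomposition of $H_{\mathcal S}$.

*Vertices.* Each variable $v$ is free at the root and constant at its leaf, and free sets shrink downward. A product step toward that leaf does not change the status of $v$. Hence $v$ becomes constant at a unique sum edge $e_v$, and $v\in B(e_v)$.

*Connectedness.* Suppose $v\in B(e)$ for some $e=(\alpha,\beta)\ne e_v$. Then $v$ has a neighbour $u$ that is free along the whole path to $\alpha$. By Lemma 17, no product node separates $u$ and $v$ while both are free. So $e_v$ lies on that path. Every later sum edge up to $e$ has $v$ in its bag, as a neighbour of $u$.

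*Edges of $H$.* Adjacent variables $u,v$ stay together until one becomes constant. Say $e_u$ equals or precedes $e_v$. Then $u,v\in B(e_v)$.

*Borders.* Let $\Gamma$ be a class. Its region is connected, so no product node splits it while it is entirely free. Thus some sum edge $e=(\alpha,\beta)$ satisfies
$$R_\Gamma\subseteq U(\alpha),\qquad R_\Gamma\not\subseteq U(\beta).\tag{2}$$
Let $E$ be the event of the path to $\beta$. Some tube $C\in\Gamma$ contains a variable that is constant on $E$. By Lemma 16 and (G2), all of $N(C)$ is constant on $E$. Every tube crossing $C$ meets $N(C)$, so the argument repeats, and all of $B_\Gamma$ is constant on $E$.

A variable of $B_\Gamma\cap U(\alpha)$ therefore lies in $U(\alpha)\setminus U(\beta)$. Any other variable of $B_\Gamma$ is adjacent to $R_\Gamma$ and lies in $N(U(\alpha))$. Hence $B_\Gamma\subseteq B(e)$.

*Counting.* Each of the $q^n$ assignments has a parse tree, which must contain a sum edge with $|B(e)|\ge t+1$. All assignments using $e=(\alpha,\beta)$ agree on $B(e)$, by Lemma 17 and the definition of $U(\beta)$. Such an edge serves at most $q^{n-t-1}$ assignments. There are therefore at least $q^{t+1}$ edges. □

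**Proof of Corollary 10.** Suppose no tubes cross, so each class is a single tube. In the second case of step 2, let $J$ be any one vertex of $B_\Gamma\cap A$. The proof of Lemma 15 still applies, since $R_\Gamma$ now misses $J$. Every call then has $J=\{u\}$ for some $u$. If $u\in Q$, the children of (1) are disjoint on $Q$. Otherwise $u$ lies in a component $C$ of $H-Q$, and Lemma 15(3) forces $N(C)\cap A=\emptyset$. Then $A\subseteq C$, so the scope misses $Q$.

Now suppose a component $C$ of $H-Q$ crosses a tube $C'$, and a generic $P$ has an $\mathcal S$-deterministic circuit. Choose $u\in C\cap N(C')$ and $v\in C'\cap N(C)$, so that $u\notin Q$ and $v\in Q$. Take the path ending in the edge (2) for their class. As shown above, $u$ is constant on its event $E$. Every scope on the path contains $v$, so each sum step selects an event depending only on $x_Q$. Thus $E$ depends only on $x_Q$ and cannot fix $u$, a contradiction. □

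## C Query-Agnostic Circuit Proofs

**Lemma 18 (One sum node).** *Let $\mu_1,\dots,\mu_k$ be distributions on $\mathbb F_2^W$ whose marginals on every subset are pairwise equal or disjoint. Then there are $A\subseteq W$, a linear code $L\subseteq\mathbb F_2^A$ and a distribution $\rho$ on $W\setminus A$ such that each $\mu_i$ is the product of $\rho$ and the uniform distribution on a coset of $L$.*

*Proof.* Identify subsets of $W$ with binary vectors, and put $\hat\mu_i(T)=\mathbb E_{\mu_i}(-1)^{\sum_{v\in T}x_v}$. Call a set *revealing* if the marginals on it are not all equal. Let $\mathcal M$ be the family of minimal revealing sets, $A$ its union and $D$ its linear span.

For $Q\in\mathcal M$, two unequal $Q$-marginals agree on all proper subsets, so they differ by a multiple of the parity character of $Q$. Being disjoint, they are uniform on the two parity classes. No other marginal can be disjoint from both, so each equals one of them. Thus $\hat\mu_i(Q)=\pm1$ for all $i$, and both signs occur. All parities in $D$ are consequently constant under each $\mu_i$, which gives
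$$\hat\mu_i(T+T')=\hat\mu_i(T)\,\hat\mu_i(T')\qquad(T\subseteq W,\ T'\in D).\tag{3}$$

Let $T$ have minimum size in its coset $T+D$. It contains no nonzero member of $D$, so it is not revealing. Suppose $T$ meets $A$. Choose $Q\in\mathcal M$ meeting $T$ with $|Q\setminus T|$ minimum.

We claim that $T+Q$ is not revealing. Otherwise it contains some $Q'\in\mathcal M$, with $Q'\ne Q$ and $Q'\setminus T\subseteq Q\setminus T$. The set $Q'$ meets $T$, since it cannot be a proper subset of $Q$. The choice of $Q$ then gives $Q'\setminus T=Q\setminus T$. So $Q+Q'$ is a nonzero member of $D$ inside $T$, a contradiction.

Both $\hat\mu_i(T)$ and $\hat\mu_i(T+Q)=\hat\mu_i(T)\hat\mu_i(Q)$ are therefore independent of $i$. Since $\hat\mu_i(Q)$ takes both signs, $\hat\mu_i(T)=0$. By (3), $\hat\mu_i$ vanishes on $T+D$.

Hence $\hat\mu_i$ is supported on $D\oplus\mathbb F_2^{W\setminus A}$, where it factors by (3). This is the stated product form, with $L=D^\perp$ taken in $\mathbb F_2^A$. The marginal $\rho$ is common to all $i$ because $W\setminus A$ is not revealing. □

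**Proof of Theorem 12.** Say that a code is *realized* if the uniform distribution on one of its cosets is a marginal of some node. We claim that every node computes a product of mixtures, each over at most $s$ cosets of a realized code.

This form is preserved by marginalization, since a uniform coset projects to a uniform coset of the projected code. It holds at leaves and passes to product nodes. By Lemma 18, a sum node is a mixture of at most $s$ cosets of a realized code, multiplied by a marginal of one child. The claim follows by induction.

Let $L\subseteq\mathbb F_2^A$ be realized, with branchwidth $b$. Marginalize the realizing node to $A$ and make all products binary. This gives a circuit with at most $2s+1$ nodes whose support is a coset of $L$. The assignments passing through a node of scope $B$ form a product set inside that coset. Its two sides lie in cosets of $L[B]$ and $L[A\setminus B]$, so it covers at most a $2^{-\lambda(B)}$ fraction. The scopes in any parse tree form a vtree, and so include one with $\lambda(B)\ge b$. Hence $2s+1\ge2^b$.

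For the converse, fix a code $L$ and a vtree of width at most $b$. At scope $B$, create a node for the uniform distribution on each coset of $L[B]$ within the projection of $L$ to $B$. There are $2^{\lambda(B)}$ such cosets. At a vtree leaf these nodes are indicators or uniform bits. If $B$ has children $B_l,B_r$, each coset is a disjoint union of cosets of $L[B_l]\oplus L[B_r]$. These are products of child nodes, and at most $4^b$ occur at scope $B$.

This gives size $O(|A|4^b)$ for $L$. Mix at most $k$ shifted copies, and multiply the resulting factors. The children of every sum node are uniform on cosets of one code, so their marginals are equal or disjoint. □

**Proof of Corollary 13.** Suppose $R$ has finite divergence, so that it is positive. Apply Theorem 12, and let factor $j$ have variable set $A_j$ and a code of codimension $r_j$. Positivity requires all cosets to occur, so $r_j\le\ell:=\log s$.

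Let $X\sim P_n$, let $\sigma_j$ be the coset containing $X_{A_j}$, and put $g_j=r_j-\mathrm H(\sigma_j)$, where $\mathrm H$ is entropy. Each factor of $R$ is constant on cosets, so $\mathbb E[-\log R(X)]\ge n-\sum_jg_j$.

We bound $g_j$ in two ways. First, $\sigma_j$ is a linear function of rank $r_j$ of the initial bit and the flip bits. These are independent and each has entropy at least $h(\delta)$. Conditioning on all but $r_j$ of them, chosen with independent columns, gives $\mathrm H(\sigma_j)\ge r_jh(\delta)$. Thus $g_j\le\kappa\ell$. Second, the chain rule gives
$$1+(|A_j|-1)h(\delta)\le \mathrm H(X_{A_j})\le \mathrm H(\sigma_j)+|A_j|-r_j,$$
so $g_j\le\kappa(|A_j|-1)$. Together these imply $g_j\le\kappa|A_j|\,\ell/(\ell+1)$. Since $\mathrm H(X)=n-(n-1)\kappa$, we obtain
$$\mathrm{KL}(P_n\|R)\ge(n-1)\kappa-\frac{\kappa n\ell}{\ell+1}=\kappa\Big(\frac n{\ell+1}-1\Big).$$

For the upper bound, put $m=\lfloor\log(s/(3n))\rfloor$ and cut the chain into $\lceil n/m\rceil$ consecutive blocks of length at most $m$. The product of their marginal tables is query-agnostic and has size at most $3n2^m\le s$. Its divergence is $\kappa(\lceil n/m\rceil-1)\le\kappa n/m$. □
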